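# The Minimax Rate of Online Learning with Bursty Adversarial Constraints for Every Comparator Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online learning with adversarial losses and $m$ adversarial long-term constraints. The benchmark is the best member of a class $\mathcal H$ that overspends by at most $B$ on every time interval. For every class, we show that the minimax value of the larger of regret and constraint violation is, up to logarithmic factors in $m$ and $T$,

$$\mathcal R_T+\inf_{\alpha>0}\Big\{B\sqrt{\mathrm{fat}_\alpha}+\sqrt{\alpha BT}\Big\}.$$

Here $\mathcal R_T$ is the unconstrained minimax regret over $T$ rounds and $\mathrm{fat}_\alpha$ is the sequential fat-shattering dimension. For the Euclidean ball and the simplex in $\mathbb R^d$, the rate is $\sqrt T+\min\{B\sqrt d,\,B^{2/3}T^{1/3}\}$. Classes with the same unconstrained regret can therefore have polynomially different constrained rates. The upper bound is a reduction that accepts any unconstrained learner, at most doubles its regret bound, and needs no Slater condition. Its main ingredient is a dual update whose regularizer is built from the queues that the comparators would have accumulated.

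## I. Introduction

This paper concerns online learning under long-term constraints chosen by an adversary. A learner acts for $T$ rounds and is compared with the solution of

$$\min_{h\in\mathcal H}\ \sum_{t=1}^T f_t(h)\quad\text{subject to}\quad\sum_{t\in I}g_{t,i}(h)\le B\ \text{ for all intervals } I \text{ and all } i\in[m],\tag{1}$$

where $f_t$ is a loss and $g_{t,i}$ is the consumption of resource $i$ net of its per-round budget. The constraint says that a queue fed by $g_{t,i}(h)$ never exceeds $B$. We say that such an $h$ has *backlog* at most $B$.

Some restriction of this kind is necessary. If the comparator need only be feasible in total, regret and violation cannot both be sublinear [1], and Immorlica et al. [2] asked for weaker benchmarks that admit regret bounds. The rate is $\widetilde\Theta(\sqrt T)$ for comparators that are feasible in every round [3], but this benchmark excludes any comparator that overspends even once. Windowed benchmarks were studied in [4], [5]. Blum and Shao [6] imposed the condition in (1) on each of $N$ experts. They proved bounds of $O(\sqrt{BT\log N})$ and $\Omega(\sqrt T+B)$ and left the optimal rate open. For infinite classes, including convex sets and mixtures of experts, we know of no tight rate in the literature.

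We determine the rate for every class. The difficulty is that a comparator may overspend exactly when the dual variable is large. The usual remedy is to move the dual variable slowly, which costs $\sqrt{BT}$ whatever the class. Our contributions are the following.

- **A characterization.** The minimax rate is $\widetilde\Theta(\mathcal R_T+\Gamma)$, where $\Gamma=\inf_\alpha\{B\sqrt{\mathrm{fat}_\alpha}+\sqrt{\alpha BT}\}$ (Theorem 1). The quantity $\Gamma$ ranges from $B$ to order $\sqrt{BT}$, so the two bounds of [6] correspond to its two extremes.
- **Online convex optimization.** An efficient first-order algorithm has regret $O(\sqrt T)$ and violation $\widetilde O(\sqrt T+B^{2/3}T^{1/3})$ on every interval (Theorem 2). These exponents are optimal in high dimension (Corollary 1).
- **A new dual update.** The primal player is an arbitrary no-regret algorithm run on the ordinary Lagrangian. Burstiness is handled entirely by a data-dependent regularizer for the dual variable.

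Table I places these bounds next to earlier ones. A point that is feasible on all windows of length $W$ has backlog less than $W$, so our upper bounds also apply to the benchmark of [4].

**Table I.** Bounds on the larger of regret and violation.

| Work | Comparators | Feasibility | Bound |
|---|---|---|---|
| [3] | Convex set | Every round | $\widetilde O(\sqrt T)$ |
| [4] | Convex set | Windows of length $W$ | $O(W^{1/3}T^{2/3})$ |
| [6] | $N$ experts | Backlog $B$ for all experts | $O(\sqrt{BT\log N})$ |
| This paper | Any class | Backlog $B$ | $\widetilde\Theta(\mathcal R_T+\Gamma)$ |
| This paper | Ball or simplex in $\mathbb R^d$ | Backlog $B$ | $\widetilde\Theta(\sqrt T+\min\{B\sqrt d,B^{2/3}T^{1/3}\})$ |

### A. Additional Related Works

Bounded backlog is the burstiness condition of network calculus [8], and it serves as a benchmark for adversarial network control in [9].

Several of our tools have precedents. Feeding a Lagrangian to a black-box learner is as in [2]. Regularizing the multiplier goes back to [10], drift arguments for virtual queues appear in [11], and [12] combines the two in place of strong duality for constrained MDPs. Our doubling of the constraint weight is a phased form of the exponential potential in [3]. Lemma 1 follows the expert constructions of [7], [13], using a two-sided notion of shattering close to the gapped dimension of [14]. The lower bound uses a random-walk price, as does the one in [5].

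## II. Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\Delta z_t=z_t-z_{t-1}$. The positive part $[\cdot]_+$, the clipping $[\cdot]_{[a,b]}$ and inequalities between vectors are coordinatewise. The standard basis vectors are $\mathbf e_i$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithms of $m$ and $T$, and of $d$ or $N$ where these appear. Throughout, $T\ge2$ and $1\le B\le T$.

**Protocol.** Let $\mathcal X$ be a convex set of decisions, $\mathcal H\subseteq\mathcal X$ a set of comparators, and $\mathcal L$ a class of affine functions from $\mathcal X$ to $[-1,1]$. In round $t$ the learner chooses $x_t\in\mathcal X$. It then observes $f_t\in\mathcal L$ and $g_t=(g_{t,1},\dots,g_{t,m})\in\mathcal L^m$.

Arbitrary bounded losses on an abstract class fit this model by letting $\mathcal X$ be the finitely supported distributions on the class. Convex losses fit by linearization, as in Theorem 2.

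Let $\mathcal H_B$ be the feasible set of (1). We measure

$$\mathrm{Reg}=\sup_{h\in\mathcal H_B}\sum_{t=1}^T\big(f_t(x_t)-f_t(h)\big),\qquad \mathrm{Vio}=\max_{i\in[m]}\max_{I}\sum_{t\in I}g_{t,i}(x_t),$$

where $I$ ranges over all intervals of $[T]$, including the empty one. Thus $\mathrm{Vio}$ is the learner's own backlog. The minimax value is

$$\mathrm{Val}_T(B)=\inf_{\text{learner}}\ \sup_{(f_t,g_t)_t:\ \mathcal H_B\neq\emptyset}\ \max\{\mathrm{Reg},\mathrm{Vio}\}.$$

Learners are deterministic, since mixed decisions already belong to $\mathcal X$. Their guarantees therefore also hold against adaptive adversaries. We write $\mathcal R_T$ for the minimax regret against $\mathcal H$ when there are no constraints.

**Assumption 1 (Normalization).** (i) If $\ell\in\mathcal L$ and $|a|+|b|\le1$, then $a\ell+b\in\mathcal L$. (ii) There are $\ell\in\mathcal L$ and $h,h'\in\mathcal H$ with $\ell(h)-\ell(h')\ge1$.

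The following examples satisfy the assumption.

- *Ball:* $\mathcal X=\mathcal H$ is the Euclidean unit ball of $\mathbb R^d$, with $\mathcal L_{\rm ball}=\{\langle u,\cdot\rangle+b:\|u\|_2+|b|\le1\}$.
- *Simplex:* $\mathcal X=\mathcal H$ is the probability simplex in $\mathbb R^d$, $d\ge2$, with $\mathcal L=\{\langle u,\cdot\rangle:\|u\|_\infty\le1\}$.
- *Experts:* as for the simplex with $d=N$, except that $\mathcal H$ contains only the vertices.

**Shattering.** A *tree* of depth $n$ assigns a label to each sign string $(\sigma_1,\dots,\sigma_{k-1})$ with $k\in[n]$. Along a path $\sigma\in\{\pm1\}^n$, we index the labels by $k$.

**Definition 1.** Let $(\ell_k)$ be an $\mathcal L$-valued tree and let $\alpha>0$.

1. The tree is *$\alpha$-shattered* if there is a real-valued tree $(s_k)$ such that every path $\sigma$ has an $h_\sigma\in\mathcal H$ with $\sigma_k(\ell_k(h_\sigma)-s_k)\ge\alpha/2$ for all $k$. The supremum of the depths of such trees is the sequential fat-shattering dimension $\mathrm{fat}_\alpha$ [7].
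2. The tree is *tightly $\alpha$-shattered* if every path $\sigma$ has an $h_\sigma\in\mathcal H$ with $\alpha\le\sigma_k\ell_k(h_\sigma)\le3\alpha$ for all $k$. The supremum of the depths of such trees is $\mathrm{tdim}_\alpha$.

The second notion is an intermediate tool, and $\mathrm{tdim}_\alpha\le\mathrm{fat}_{2\alpha}$. Our rates are expressed through

$$\Gamma=\Gamma_T(B)=\inf_{\alpha>0}\Big\{B\sqrt{\mathrm{fat}_\alpha}+\sqrt{\alpha BT}\Big\}.$$

Since $\mathrm{fat}_\alpha\ge1$ for $\alpha\le1$ and $\mathrm{fat}_\alpha=0$ for $\alpha>2$,

$$B\le\Gamma\le\sqrt{2BT}.\tag{2}$$

## III. Proposed Algorithm

Algorithm 1, Primal-Dual with ENVelope regularization (PD-ENV), takes two inputs. The first is a *base learner* $\mathcal A$ whose regret against $\mathcal H$ is at most $R$, where $R\ge1$, on every sequence of at most $T$ losses from the convex hull of $\mathcal L$. Such a learner exists with $R=\mathcal R_T+1$ (Appendix I). The second is an *envelope*, defined below.

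The dual domain and its entropy are

$$\Lambda=\{\lambda\in\mathbb R_+^m:\|\lambda\|_1\le1\},\qquad\psi(\lambda)=\sum_{i=1}^m\lambda_i\big(\log(mT\lambda_i)-1\big).$$

> **Algorithm 1: PD-ENV**
>
> **Require:** base learner $\mathcal A$ with regret bound $R$; envelope $(S_t)$ of size $M$.
>
> **Initialize:** $V=M+4\sqrt T$, $\ P=V(2+\log(mT))$, $\ K=R+P$.
>
> For phases $j=0,1,\dots$, until $T$ rounds have been played: restart $\mathcal A$ and the envelope, and set $Q_0=0$ and $\rho=2^jR/K$. For rounds $t=1,2,\dots$ of the phase:
>
> 1. Set $\lambda_t=\arg\max_{\lambda\in\Lambda}\{\langle\lambda,Q_{t-1}\rangle+S_{t-1}(\lambda)-V\psi(\lambda)\}$.
> 2. Play the decision $x_t$ of $\mathcal A$ and observe $f_t,g_t$.
> 3. Give $\mathcal A$ the loss $(f_t+\rho\langle\lambda_t,g_t\rangle)/(1+\rho)$.
> 4. Set $Q_t=[Q_{t-1}+g_t(x_t)]_+$ and compute $S_t$.
> 5. If $\|Q_t\|_\infty\ge4K$, end the phase.

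Whenever we discuss a single phase, time is counted from its start.

### A. Challenges in Algorithm Design

Within a phase, the base learner guarantees for every $h\in\mathcal H$ that

$$\sum_{s\le t}\big(f_s(x_s)-f_s(h)\big)+\rho\sum_{s\le t}\langle\lambda_s,g_s(x_s)-g_s(h)\rangle\le(1+\rho)R.\tag{3}$$

We want the second sum to be nearly as large as $\|Q_t\|_\infty$. Ordinary dual ascent achieves this for $\sum_s\langle\lambda_s,g_s(x_s)\rangle$, but it ignores the comparator's term $\sum_s\langle\lambda_s,g_s(h)\rangle$. Once $B>0$, that term can be large.

We therefore add to the dual objective an upper bound $S_t(\lambda)$ on the comparator's term, valid for all feasible $h$ at once. The bound is designed to grow very little at the multiplier actually played. It must also be smooth enough for the dual objective to remain strongly concave. The cost of this smoothing is where the complexity of $\mathcal H$ enters.

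### B. Description of PD-ENV

**Regularized Dual Update** (Line 1). The regularizer is $V\psi-S_{t-1}$, where $S_t$ has the following properties.

**Definition 2 (Envelope).** An envelope of size $M$ is a rule that maps each history $(\lambda_s,g_s)_{s\le t}$, $0\le t\le T$, to a continuous function $S_t:\Lambda\to\mathbb R$ such that:

- **(E1)** $S_0\le0$, each $S_t$ is nonincreasing in every coordinate, and $S_t-M\psi$ is concave.
- **(E2)** $S_t(\lambda)\le S_{t-1}(\lambda)+4\|\lambda-\lambda_t\|_1+M/T$ for all $\lambda\in\Lambda$.
- **(E3)** $S_t(\lambda)\ge\sum_{s\le t}\langle\lambda_s,g_s(h)\rangle-M$ for all $\lambda\in\Lambda$ and all $h\in\mathcal H$ with backlog at most $B$ on these rounds.

Our envelopes have the form $S_t=S_t^{\rm slow}+S_t^{\rm fast}$. We will bound a comparator's consumption by the increments of two paths. One rises slowly but is otherwise arbitrary. The other may move quickly but belongs to a small family.

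**Slow Part.** For $v>0$, call a real sequence $r_0=0,r_1,r_2,\dots$ *$v$-slow* if $r_s\in[0,B]$, $|\Delta r_s|\le2$ and $\Delta r_s\le v$ for all $s$. With $\delta=\min\{1,\sqrt{B/(vT)}\}$, define

$$U_{t,i}(\mu)=\max_{r\ v\text{-slow}}\sum_{s\le t}(\lambda_{s,i}-\mu)\Delta r_s,\qquad S_t^{\rm slow}(\lambda)=\sum_{i=1}^m\frac1\delta\int_{1-\delta}^1U_{t,i}(\xi\lambda_i)\,d\xi.\tag{4}$$

**Fast Part for a General Class.** A *predictor* $\pi$ reads $\ell_1,\ell_2,\dots\in\mathcal L$ and outputs $\pi_k\in[-1,1]$ after reading $\ell_k$. A finite set $\mathcal C$ of predictors is an *$(n,v)$-cover* if, for every $h\in\mathcal H$ and every sequence of length at most $n$, some $\pi\in\mathcal C$ satisfies $0\le\ell_k(h)-\pi_k\le v$ for all $k$.

**Lemma 1.** *Let $0<\alpha\le1$ and $n\ge1$.*

*(a) If $\mathrm{tdim}_\alpha<\infty$, there is an $(n,12\alpha)$-cover of size at most $(4n/\alpha)^{\mathrm{tdim}_\alpha}$.*

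*(b) If $\mathrm{fat}_{13\alpha}\ge n$, then $\mathrm{tdim}_\alpha\ge n/\log_2(4n/\alpha)$.*

Given an $(mT,v)$-cover $\mathcal C$, feed it the sequence $g_{1,1},\dots,g_{1,m},g_{2,1},\dots$. Let $\hat g_t(\pi)\in[-1,1]^m$ collect the outputs of $\pi$ in round $t$. Each predictor keeps a queue

$$w_0(\pi)=0,\qquad w_t(\pi)=[w_{t-1}(\pi)+\hat g_t(\pi)]_{[0,B]}.$$

With $\kappa=\sqrt{1+\log|\mathcal C|}$ and $\eta=\kappa/B$, set

$$S_t^{\rm fast}(\lambda)=\frac1\eta\log\Bigg(\frac1{|\mathcal C|}\sum_{\pi\in\mathcal C}\exp\Big(\eta\sum_{s\le t}\langle\lambda_s-\lambda,\Delta w_s(\pi)\rangle\Big)\Bigg).\tag{5}$$

**Fast Part for the Ball.** No cover is needed if $\mathcal X$ lies in the unit ball and $\mathcal L=\mathcal L_{\rm ball}$. Let $L=\lceil B^{2/3}T^{1/3}\rceil$, and put $g_s=0$ for $s\le0$. Define the affine maps $w_t=\sum_{k=0}^{L-1}\frac{L-1-k}{L}\,g_{t-k}$ and set

$$S_t^{\rm fast}(\lambda)=\max_{\|y\|_2\le1}\Big\{\sum_{s\le t}\langle\lambda_s-\lambda,\Delta w_s(y)\rangle-\frac L2\|y\|_2^2\Big\}-L\|\lambda\|_1.\tag{6}$$

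**Lemma 2.** *(a) The sum of (4) and (5) is an envelope of size $M=3B\kappa+\sqrt{vBT}$.*

*(b) The sum of (4), with $v=B/L$, and (6) is an envelope of size $M=3L$.*

**Remark 1 (Computation).** The maximizer in (6) is the projection of an explicit vector onto the ball. For (4), consider the largest value of $\sum_{s\le t}\lambda_{s,i}\Delta r_s$ as a function of the endpoint $r_t$. This function is concave and piecewise linear, and each round adds at most one piece. Hence $U_{t,i}$ has $O(t)$ pieces. With the ball envelope, Line 1 is thus a strongly concave maximization in $m$ variables whose objective takes $O(m(d+t))$ operations to evaluate. Solving it to $\ell_1$-accuracy $1/T$ adds at most $6/T$ to the drift bound (7) below, and so at most $6$ to $P$.

## IV. Analysis

We state the results and outline the argument. Complete proofs are in the appendices.

**Theorem 1.** *There are universal constants $c,C>0$ such that, under Assumption 1,*

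$$c\Big(\mathcal R_T+\frac{\Gamma_T(B)}{\sqrt{\log T}}\Big)\ \le\ \mathrm{Val}_T(B)\ \le\ C\big(\mathcal R_T+\Gamma_T(B)\big)\log^{5/2}(mT).$$

*PD-ENV attains the upper bound with $\mathrm{Reg}\le2\mathcal R_T+2$.*

**Theorem 2.** *Let $\mathcal X=\mathcal H$ be a closed convex subset of the Euclidean unit ball. Let $f_t,g_{t,i}:\mathcal X\to[-1,1]$ be convex, with a subgradient of norm at most $1$ at every point, and suppose that $\mathcal H_B\ne\emptyset$. Run PD-ENV on their linearizations, scaled by $1/3$, with projected gradient descent and the ball envelope. Then*

$$\mathrm{Reg}\le12\sqrt T,\qquad\mathrm{Vio}=O\Big(\big(\sqrt T+B^{2/3}T^{1/3}\big)\log T\,\log(mT)\Big).$$

**Corollary 1.** *(a) For the ball and for the simplex in $\mathbb R^d$, $d\ge2$,*

$$\mathrm{Val}_T(B)=\widetilde\Theta\Big(\sqrt T+\min\{B\sqrt d,\ B^{2/3}T^{1/3}\}\Big).$$

*(b) If Assumption 1 holds and $\mathrm{fat}_\alpha=\Theta(\alpha^{-p})$ on $(0,1]$, then*

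$$\mathrm{Val}_T(B)=\widetilde\Theta\Big(\mathcal R_T+B^{\frac{p+2}{2p+2}}\,T^{\frac p{2p+2}}\Big).$$

*(c) For $N$ experts, $\mathrm{Val}_T(B)=\widetilde\Theta(\sqrt T+B)$.*

Part (c) is the simplest case, and it matches the lower bound of [6]. Compare it with (a) at $B=\sqrt T$ and $N=d=T$. Competing with the best feasible expert has rate $\sqrt T$, while competing with the best feasible mixture of the same experts has rate $T^{2/3}$. Without constraints, these two problems are identical.

### A. Limitations of Stability-Based Analysis

Take $m=1$ and let $q_t\in[0,B]$ be the queue of a feasible $h$. Summation by parts gives

$$\sum_t\lambda_tg_t(h)\le\sum_t\lambda_t\Delta q_t\le B\Big(1+\sum_t|\lambda_{t+1}-\lambda_t|\Big).$$

An argument of this type is used in [5]. For dual ascent with step size $\epsilon$, the right side can be of order $\epsilon BT$, while the dual regret bound is at least of order $1/\epsilon$. No choice of $\epsilon$ then gives less than $\sqrt{BT}$. The argument uses only the range of $q_t$, so it cannot distinguish one class from another.

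### B. Our Analysis

We track the maximum of the dual objective. Let

$$F_t(\lambda)=\langle\lambda,Q_t\rangle-\sum_{s\le t}\langle\lambda_s,g_s(x_s)\rangle+S_t(\lambda)-V\psi(\lambda),\qquad\Phi_t=\max_{\lambda\in\Lambda}F_t(\lambda).$$

By (E2), $F_t-F_{t-1}$ is at most a small amount at $\lambda_t$ and grows at most linearly away from it. By (E1), $F_{t-1}$ falls quadratically away from its maximizer $\lambda_t$. Together these give the drift inequality

$$\Phi_t-\Phi_{t-1}\le\frac{25}{8\sqrt T}+\frac{M+2}{T}.\tag{7}$$

Summing (7) and applying (E3) yields the property that (3) calls for.

**Lemma 3.** *In every round $t$ of a phase and for every $h\in\mathcal H_B$,*

$$\sum_{s\le t}\langle\lambda_s,g_s(x_s)-g_s(h)\rangle\ge\|Q_t\|_\infty-P.$$

A phase that ends with a long queue must therefore have negative regret. This surplus pays for doubling $\rho$ in the next phase. Since regret is at least $-2T$, there are only logarithmically many phases.

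**Lemma 4.** *If $\mathcal H_B\neq\emptyset$, PD-ENV satisfies $\mathrm{Reg}\le2R$ and $\mathrm{Vio}\le(4K+1)(2+\log_2T)$.*

For the lower bound, the adversary lets loss be exchanged for consumption at a price that follows a random walk. No learner can profit in expectation from such a price. A shattered tree, however, supplies a comparator that anticipates every move of the price while keeping its backlog at most $B$.

**Lemma 5.** *For every $0<\alpha\le1/2$,*

$$\mathrm{Val}_T(B)\ge\tfrac1{136}\min\big\{B\sqrt{\mathrm{tdim}_\alpha},\ \sqrt{\alpha BT}\big\}.$$

Lemma 1 converts both the upper and the lower bound into statements about $\mathrm{fat}_\alpha$.

## V. Limitations

The bounds in Theorem 1 differ by a polylogarithmic factor. The algorithm takes $B$ as an input and does not handle bandit feedback. The general envelope sums over a cover that may be exponentially large. The efficient version attains the dimension-free rate, but not the term $B\sqrt d$. Finally, the lower bound draws losses and constraints from the same class, and the rate may be smaller when they come from unrelated classes.

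## VI. Conclusion

Against comparators with backlog at most $B$, adversarial long-term constraints add $\inf_\alpha\{B\sqrt{\mathrm{fat}_\alpha}+\sqrt{\alpha BT}\}$ to the unconstrained minimax regret, up to logarithmic factors. Any optimal unconstrained learner attains this rate when it is paired with an envelope-regularized dual update. In high-dimensional online convex optimization the added term is $B^{2/3}T^{1/3}$, and it is attained efficiently.

## Appendix I. Auxiliary Notions

**Queues.** If $q_0=0$ and $q_t=[q_{t-1}+a_t]_+$ with $a_t\in[-1,1]$, then $q_t$ is the largest sum of the $a_s$ over a possibly empty interval ending at $t$. Hence the queue $q_t=[q_{t-1}+g_t(h)]_+$ of a comparator with backlog at most $B$ satisfies

$$q_t\in[0,B]^m,\qquad\Delta q_t\ge g_t(h),\qquad\|\Delta q_t\|_\infty\le1.\tag{8}$$

**Entropy.** We have $\psi\ge-1/T$ on $\Lambda$ and $\psi(\mathbf e_i)=\log(mT)-1$. In the interior of $\Lambda$, the Cauchy–Schwarz inequality gives

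$$u^\top\nabla^2\psi(\lambda)u=\sum_iu_i^2/\lambda_i\ge\|u\|_1^2.\tag{9}$$

So $\psi$ is $1$-strongly convex with respect to $\|\cdot\|_1$. Concavity statements proved in the interior extend to $\Lambda$ by continuity.

**Existence of the base learner.** Take a learner $\mathcal A_0$ with regret at most $\mathcal R_T+1$ on $\mathcal L^T$. Padding with the zero loss shows that the same bound holds on shorter sequences.

Given losses $\bar\ell_1,\bar\ell_2,\dots$ in the convex hull of $\mathcal L$, let $\ell_1,\ell_2,\dots$ be independent, finitely supported random elements of $\mathcal L$ with these means. Play the point $x_t=\mathbb E\,\mathcal A_0(\ell_1,\dots,\ell_{t-1})\in\mathcal X$. By independence and affinity,

$$\bar\ell_t(x_t)=\mathbb E\,\ell_t\big(\mathcal A_0(\ell_1,\dots,\ell_{t-1})\big).$$

The regret against each $h$ is thus an average of regrets of $\mathcal A_0$, and is at most $\mathcal R_T+1$.

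## Appendix II. Proof of Lemma 1

**(a)** For $\mathcal U\subseteq\mathcal H$, let $\dim(\mathcal U)$ be $\mathrm{tdim}_\alpha$ with the $h_\sigma$ restricted to $\mathcal U$, and put $\dim(\emptyset)=-1$. Let $G$ be the set of $z\in4\alpha\mathbb Z$ whose bin $[z-2\alpha,z+2\alpha)$ meets $[-1,1]$. Then $|G|\le\frac1{2\alpha}+2\le3/\alpha$. Write

$$\mathcal U(\ell,z)=\{h\in\mathcal U:\ell(h)\in[z-2\alpha,z+2\alpha)\}.$$

We claim that if $\mathcal U\neq\emptyset$ and $D=z'-z\ge8\alpha$, then $\mathcal U(\ell,z)$ and $\mathcal U(\ell,z')$ cannot both have dimension $\dim(\mathcal U)$.

Suppose they do. Both sets are then nonempty, so $s=(z+z')/2$ lies between two values of $\ell$, and $|s|\le1$. Since $4\alpha/D\le1/2$, Assumption 1(i) gives $\ell'=\frac{4\alpha}{D}(\ell-s)\in\mathcal L$. On $\mathcal U(\ell,z')$ we have $\ell-s\in[D/4,3D/4]$, so $\ell'\in[\alpha,3\alpha]$. Likewise $-\ell'\in[\alpha,3\alpha]$ on $\mathcal U(\ell,z)$. Joining the trees of the two sets under the root $\ell'$ gives a tightly shattered tree of depth $\dim(\mathcal U)+1$, a contradiction.

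Let $z(\mathcal U,\ell)\in G$ maximize $\dim(\mathcal U(\ell,z))$. By the claim, for nonempty $\mathcal U$,

$$|z-z(\mathcal U,\ell)|\ge8\alpha\ \Longrightarrow\ \dim(\mathcal U(\ell,z))<\dim(\mathcal U).\tag{10}$$

We create one predictor for each list of at most $\mathrm{tdim}_\alpha$ pairs $(k,z)\in[n]\times G$ with distinct positions $k$. There are at most $(1+n|G|)^{\mathrm{tdim}_\alpha}\le(4n/\alpha)^{\mathrm{tdim}_\alpha}$ such lists. The predictor starts with $\mathcal U=\mathcal H$ and acts as follows at position $k$.

- If $k$ is not listed, it takes $z=z(\mathcal U,\ell_k)$.
- If $k$ is listed, it takes the listed $z$ and replaces $\mathcal U$ by $\mathcal U(\ell_k,z)$.

In both cases it outputs $[z-6\alpha]_{[-1,1]}$.

Given $h$ and a sequence, build a list in order of position. Include $(k,z)$ whenever the bin of $\ell_k(h)$ has center $z$ with $|z-z(\mathcal U,\ell_k)|\ge8\alpha$. Then $h$ stays in $\mathcal U$, so by (10) the list has at most $\mathrm{tdim}_\alpha$ entries.

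At an unlisted position the two centers differ by at most $4\alpha$. Hence the $z$ used by this predictor satisfies $|\ell_k(h)-z|\le6\alpha$ at every position. This gives $0\le\ell_k(h)-\pi_k\le12\alpha$.

**(b)** We may assume $\mathrm{tdim}_\alpha<\infty$. Take a $13\alpha$-shattered tree of depth $n$. For each path $\sigma$, choose a predictor from (a) that tracks $h_\sigma$ along $\sigma$.

If two paths first differ at position $k$, they share $\ell_1,\dots,\ell_k$, and the values of $\ell_k$ at their comparators differ by at least $13\alpha$. One predictor cannot track both. Therefore $2^n\le(4n/\alpha)^{\mathrm{tdim}_\alpha}$. ∎

## Appendix III. Proof of Lemma 2

**Step 1: the slow part.** The function $U_{t,i}$ is a maximum of affine functions of $\mu$ with slopes $-r_t\in[-B,0]$. Hence $S_t^{\rm slow}$ is continuous and nonincreasing, and $S_0^{\rm slow}=0$.

For a smooth convex $U$ with $U'\in[-B,0]$ and for $\mu>0$,

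$$\frac{d^2}{d\mu^2}\,\frac1\delta\int_{1-\delta}^1U(\xi\mu)\,d\xi\le\frac1\delta\int_{1-\delta}^1U''(\xi\mu)\,d\xi=\frac{U'(\mu)-U'((1-\delta)\mu)}{\delta\mu}\le\frac B{\delta\mu}.$$

By mollification, $U_{t,i}$ is a uniform limit of such functions. Since $\partial_i^2\psi=1/\lambda_i$ and $B/\delta\le B+\sqrt{vBT}$,

$$S_t^{\rm slow}-\big(B+\sqrt{vBT}\big)\psi\ \text{ is concave}.\tag{11}$$

For a $v$-slow path and $\xi\in[1-\delta,1]$,

$$(\lambda_{t,i}-\xi\lambda_i)\Delta r_t=(\lambda_{t,i}-\lambda_i)\Delta r_t+(1-\xi)\lambda_i\Delta r_t\le2|\lambda_{t,i}-\lambda_i|+\delta v\lambda_i.$$

Prefixes of slow paths are slow, and $\delta v\le\sqrt{vBT}/T$. Averaging over $\xi$ and summing over $i$ gives

$$S_t^{\rm slow}(\lambda)\le S_{t-1}^{\rm slow}(\lambda)+2\|\lambda-\lambda_t\|_1+\sqrt{vBT}/T.\tag{12}$$

Finally, let $(r_s)$ be an $\mathbb R^m$-valued path with $v$-slow coordinates. Using its $i$th coordinate in $U_{t,i}$ gives

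$$S_t^{\rm slow}(\lambda)\ge\sum_{s\le t}\langle\lambda_s,\Delta r_s\rangle-B.\tag{13}$$

**Step 2: part (a).** The exponent in (5) is affine in $\lambda$, with gradient $-\eta w_t(\pi)\le0$. So $S_t^{\rm fast}$ is nonincreasing, and $S_0^{\rm fast}=0$.

Its second derivative in a direction $u$ is $\eta$ times a variance of $\langle u,w_t(\pi)\rangle$ over $\pi$. This is at most $\eta B^2\|u\|_1^2=B\kappa\|u\|_1^2$. By (9), $S_t^{\rm fast}-B\kappa\psi$ is concave. With (11) and $\kappa\ge1$, this proves (E1).

Since $\|\Delta w_t(\pi)\|_\infty\le1$, we have $S_t^{\rm fast}(\lambda)\le S_{t-1}^{\rm fast}(\lambda)+\|\lambda-\lambda_t\|_1$. With (12), this proves (E2).

For (E3), let $q_s$ be the queue of $h$, and choose $\pi$ with $0\le g_s(h)-\hat g_s(\pi)\le v$ for all $s\le t$. By induction, $w_s(\pi)\le q_s\le B$ and the upper clipping is never active.

Put $r_s=q_s-w_s(\pi)\in[0,B]^m$, so that $\|\Delta r_s\|_\infty\le2$. Because $[a]_+-[b]_+\le a-b$ whenever $a\ge b$,

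$$r_s\le r_{s-1}+g_s(h)-\hat g_s(\pi)\le r_{s-1}+v.$$

Thus the coordinates of $r$ are $v$-slow. By (8), $g_s(h)\le\Delta w_s(\pi)+\Delta r_s$. Keeping only this $\pi$ in (5),

$$S_t^{\rm fast}(\lambda)\ge\sum_{s\le t}\langle\lambda_s,\Delta w_s(\pi)\rangle-B-\frac{\log|\mathcal C|}\eta.$$

Adding (13) proves (E3), since $2B+\log|\mathcal C|/\eta\le3B\kappa$.

**Step 3: part (b).** The choice of $L$ gives $B\le L$ and $\sqrt{vBT}=B\sqrt{T/L}\le L$. The weights in $w_t$ sum to $(L-1)/2$. Hence each coordinate of $w_t$ has gradient norm at most $L/2$, and has absolute value at most $L/2$ on the ball. It follows that (6) is nonincreasing in $\lambda$. Also $S_0^{\rm fast}\le0$.

Subtract $L\psi(\lambda)$ from the expression in braces in (6). By (9), the second derivative of the result in a direction $(z,u)$ of $(y,\lambda)$ is at most

$$L\|u\|_1\|z\|_2-L\|z\|_2^2-L\|u\|_1^2\le0.$$

The result is therefore jointly concave. Maximizing over $y$ preserves concavity, and $\|\lambda\|_1$ is linear on $\Lambda$. So $S_t^{\rm fast}-L\psi$ is concave, and (11) gives (E1).

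Direct computation shows

$$\Delta w_t=g_t-\frac1L\sum_{k=0}^{L-1}g_{t-k}.\tag{14}$$

Thus $\|\Delta w_t(y)\|_\infty\le2$ on the ball, and $S_t^{\rm fast}(\lambda)\le S_{t-1}^{\rm fast}(\lambda)+2\|\lambda-\lambda_t\|_1$. With (12), this proves (E2).

For (E3), let $q_s$ be the queue of $h$, with $q_s=0$ for $s\le0$. Put $r_s=\frac1L\sum_{k=0}^{L-1}q_{s-k}\in[0,B]^m$. Then $\Delta r_s=(q_s-q_{s-L})/L$, so the coordinates of $r$ are $(B/L)$-slow.

By (8), $\Delta r_s\ge\frac1L\sum_{k=0}^{L-1}g_{s-k}(h)$. With (14), this gives $g_s(h)\le\Delta w_s(h)+\Delta r_s$. Choosing $y=h$ in (6),

$$S_t^{\rm fast}(\lambda)\ge\sum_{s\le t}\langle\lambda_s,\Delta w_s(h)\rangle-2L.$$

Adding (13) proves (E3), since $2L+B\le3L$. ∎

## Appendix IV. Proof of Lemma 3

Write $a_t=g_t(x_t)$. By (E1) and (9), $F_{t-1}$ is $4\sqrt T$-strongly concave with respect to $\|\cdot\|_1$. Its maximizer over $\Lambda$ is $\lambda_t$, so

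$$F_{t-1}(\lambda)\le\Phi_{t-1}-2\sqrt T\,\|\lambda-\lambda_t\|_1^2.\tag{15}$$

We first bound the effect of truncating the queue at zero. The $i$th partial derivative of $\langle\lambda,Q_{t-1}\rangle-V\psi(\lambda)$ is $Q_{t-1,i}-V\log(mT\lambda_i)$. The function $S_{t-1}$ is nonincreasing, and lowering a positive coordinate keeps a point in $\Lambda$. The maximizer must therefore satisfy

$$\lambda_{t,i}\le\frac{\exp(Q_{t-1,i}/V)}{mT}.$$

The quantity $\Delta Q_{t,i}-a_{t,i}$ lies in $[0,1]$ and vanishes unless $Q_{t-1,i}<1$. In that case $\lambda_{t,i}\le2/(mT)$, because $V\ge4$. Hence

$$\langle\lambda_t,\Delta Q_t-a_t\rangle\le2/T.$$

Using this bound, $\|\Delta Q_t\|_\infty\le1$ and (E2),

$$\begin{aligned}F_t(\lambda)-F_{t-1}(\lambda)&=\langle\lambda-\lambda_t,\Delta Q_t\rangle+\langle\lambda_t,\Delta Q_t-a_t\rangle+S_t(\lambda)-S_{t-1}(\lambda)\\&\le5\|\lambda-\lambda_t\|_1+\frac{M+2}T.\end{aligned}$$

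Adding (15) and using $5z-2\sqrt Tz^2\le25/(8\sqrt T)$ proves (7).

Since $\Phi_0\le V/T\le V$, summing (7) over at most $T$ rounds gives

$$\Phi_t\le V+\tfrac{25}8\sqrt T+M+2.$$

On the other hand, (E3) gives for each $i$

$$\Phi_t\ge F_t(\mathbf e_i)\ge Q_{t,i}-\sum_{s\le t}\langle\lambda_s,a_s-g_s(h)\rangle-M-V\log(mT)+V.$$

The lemma follows from these two bounds and $2M+2+\frac{25}8\sqrt T\le2V$. ∎

## Appendix V. Proof of Lemma 4

Fix $h\in\mathcal H_B$, and let $\mathrm{Reg}_j$ be the regret against $h$ in phase $j$. Since $0\in\mathcal L$, the losses in Line 3 lie in the convex hull of $\mathcal L$, so (3) holds. Let $Q$ be the final queue of the phase. By (3) and Lemma 3,

$$\mathrm{Reg}_j\le(1+\rho)R+\rho(P-\|Q\|_\infty)=R+2^jR\Big(1-\frac{\|Q\|_\infty}K\Big).$$

Let $J$ be the last phase. For $j<J$ we have $\|Q\|_\infty\ge4K$, so $\mathrm{Reg}_j\le R-3\cdot2^jR\le-2^{j+1}R$. Therefore

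$$\sum_{j=0}^J\mathrm{Reg}_j\le R+2^JR-(2^{J+1}-2)R=(3-2^J)R\le2R.$$

Each phase also satisfies $\mathrm{Reg}_j\ge-2T$. For $j<J$ this forces $2^j\le T/R\le T$, so there are at most $2+\log_2T$ phases.

Within a phase, $\|Q_t\|_\infty\le4K+1$ by Line 5. Each constraint therefore sums to at most $4K+1$ on any interval contained in one phase. Splitting an arbitrary interval at the phase boundaries gives the bound on $\mathrm{Vio}$. ∎

## Appendix VI. Proof of Lemma 5

We use one constraint and set the others to zero. The constant constraint $g_t\equiv B/T$ shows that $\mathrm{Val}_T(B)\ge B$. This settles the case $\alpha T<B$. The case $\mathrm{tdim}_\alpha=0$ is trivial.

Otherwise, put

$$n=\min\Big\{\mathrm{tdim}_\alpha,\Big\lfloor\frac{\alpha T}B\Big\rfloor\Big\},\qquad\tau=\Big\lfloor\frac T{2n}\Big\rfloor,\qquad\theta=\frac B{6\alpha\tau}.$$

Then $1\le n\le T/2$ and $\tau\ge T/(4n)\ge B/(4\alpha)$, so $\theta\le1$.

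**Construction.** Fix a tightly $\alpha$-shattered tree $(\ell_k)$ of depth $n$, and draw $\sigma\in\{\pm1\}^n$ uniformly. Let $b=\lceil\sqrt{2n}\rceil\le2\sqrt n$. Define prices by $\mu_0=1/2$ and

$$\mu_k=\begin{cases}\mu_{k-1}-\sigma_k/(2b)&\text{if }0<\mu_{k-1}<1,\\ \mu_{k-1}&\text{otherwise.}\end{cases}$$

This is a martingale with values in $[0,1]$. By Kolmogorov's inequality, it reaches $\{0,1\}$ with probability at most $n/b^2\le1/2$. Its expected number of moves is therefore at least $n/2$.

The sequence consists of $n$ blocks of $2\tau$ rounds, followed by zero functions. In block $k$:

- the first $\tau$ rounds have $g_t=\theta\ell_k$ and $f_t=-\mu_{k-1}g_t$;
- the last $\tau$ rounds have $g_t=-\theta\ell_k$ and $f_t=-\mu_kg_t$.

All these functions belong to $\mathcal L$.

**The comparator.** The partial sums of $g_t(h_\sigma)$ vanish at block boundaries and have absolute value at most $3\alpha\theta\tau=B/2$. Hence $h_\sigma\in\mathcal H_B$. Moreover,

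$$-\sum_tf_t(h_\sigma)=\theta\tau\sum_{k=1}^n(\mu_{k-1}-\mu_k)\ell_k(h_\sigma).$$

Each move of the price contributes at least $\theta\tau\alpha/(2b)=B/(12b)$, and the other terms are zero. So

$$\mathbb E\Big[-\sum_tf_t(h_\sigma)\Big]\ge\frac{Bn}{24b}\ge\frac{B\sqrt n}{48}.\tag{16}$$

**The learner.** Consider a round that uses the price $\mu_k$, namely one in the second half of block $k$ or the first half of block $k+1$. Both $x_t$ and $g_t$ are functions of $\sigma_1,\dots,\sigma_k$. By the martingale property,

$$\mathbb E\big[f_t(x_t)+\mu_ng_t(x_t)\big]=\mathbb E\big[(\mu_n-\mu_k)g_t(x_t)\big]=0.\tag{17}$$

Since $\mu_n\in[0,1]$, we have $\mathrm{Vio}\ge\mu_n\sum_tg_t(x_t)$. Summing (17) over rounds and adding (16) gives $\mathbb E[\mathrm{Reg}+\mathrm{Vio}]\ge B\sqrt n/48$.

Some $\sigma$ therefore has $\max\{\mathrm{Reg},\mathrm{Vio}\}\ge B\sqrt n/96$. The lemma follows from $\lfloor\alpha T/B\rfloor\ge\alpha T/(2B)$ and $96\sqrt2<136$. ∎

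## Appendix VII. Proof of Theorem 1

**Upper bound.** Choose $\beta>0$ with $B\sqrt{\mathrm{fat}_\beta}+\sqrt{\beta BT}\le2\Gamma$.

If $\beta>2$, the single predictor that always outputs $-1$ is an $(mT,2)$-cover. Otherwise let $\alpha=\max\{\beta/2,1/T\}\le1$. Then $\mathrm{tdim}_\alpha\le\mathrm{fat}_{2\alpha}\le\mathrm{fat}_\beta$, and Lemma 1(a) gives an $(mT,v)$-cover with

$$v\le6\beta+12/T,\qquad\log|\mathcal C|\le\mathrm{fat}_\beta\,\log(4mT^2).$$

In both cases, Lemma 2(a) and (2) give an envelope of size $M=O(\Gamma\sqrt{\log(mT)})$. Lemma 4 with $R=\mathcal R_T+1$ yields $\mathrm{Reg}\le2\mathcal R_T+2$ and

$$\mathrm{Vio}=O\big((\mathcal R_T+\sqrt T+\Gamma)\log^{5/2}(mT)\big).$$

It remains to absorb the term $\sqrt T$. Take $\ell,h,h'$ from Assumption 1(ii), and let $f_t=\sigma_t\ell$ with independent uniform signs. Every learner has expected loss zero. The better of $h$ and $h'$ has expected loss at most $-\frac12\mathbb E|\sum_t\sigma_t|$. Hence $\mathcal R_T=\Omega(\sqrt T)$.

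**Lower bound.** Zero constraints give $\mathrm{Val}_T(B)\ge\mathcal R_T$. Next, let

$$\beta=\frac{\Gamma^2}{4BT},\qquad n=\Big\lceil\frac{\Gamma^2}{4B^2}\Big\rceil,\qquad\alpha=\frac\beta{13}.$$

By (2), $1/(4T)\le\beta\le1/2$ and $n\le T$. Since $\sqrt{\beta BT}=\Gamma/2$, the definition of $\Gamma$ forces $B\sqrt{\mathrm{fat}_\beta}\ge\Gamma/2$. Thus $\mathrm{fat}_\beta\ge n$.

Lemma 1(b) now gives $\mathrm{tdim}_\alpha\ge n/\log_2(208T^2)$. Also $\sqrt{\alpha BT}=\Gamma/(2\sqrt{13})$. By Lemma 5, $\mathrm{Val}_T(B)=\Omega(\Gamma/\sqrt{\log T})$. ∎

## Appendix VIII. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Replace each $\varphi\in\{f_t,g_{t,1},\dots,g_{t,m}\}$ by

$$\tilde\varphi(x)=\tfrac13\big(\varphi(x_t)+\langle\nabla\varphi(x_t),x-x_t\rangle\big),$$

where $\nabla\varphi(x_t)$ is a subgradient of norm at most $1$. Then $\tilde\varphi\in\mathcal L_{\rm ball}$, and $3\tilde\varphi\le\varphi$ on $\mathcal X$ with equality at $x_t$. Every $h\in\mathcal H_B$ therefore has backlog at most $B$ in the linearized problem. The original regret against $h$ and the original violation are at most three times their linearized counterparts.

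Projected gradient descent with step size $2/\sqrt T$ has regret at most $R=2\sqrt T$ when the diameter is at most $2$ and the gradients have norm at most $1$ [15]. Lemma 2(b) gives $M=3\lceil B^{2/3}T^{1/3}\rceil$. The result follows from Lemma 4, whose proof does not use Assumption 1(ii). ∎

**Proof of Corollary 1.** For the ball, the simplex and experts, $\mathcal R_T=\widetilde\Theta(\sqrt T)$ [15], [16].

**(a)** Suppose that a tree of depth $n$ is $\alpha$-shattered. Averaging over uniform signs gives

$$\frac{n\alpha}2\le\mathbb E\sup_{h\in\mathcal H}\sum_{k=1}^n\sigma_k\ell_k(h).$$

For the ball, the right side is at most $\sqrt n$, by orthogonality of martingale increments. For the simplex it is at most $\sqrt{2n\log d}$, by the sub-Gaussian maximal inequality over the vertices. Hence $\mathrm{fat}_\alpha=\widetilde O(\alpha^{-2})$.

The $2^n$ points $h_\sigma$ are also $\alpha$-separated in the $\ell_2$ or $\ell_1$ unit ball, respectively. A volume comparison gives $\mathrm{fat}_\alpha\le d\log_2(1+2/\alpha)$. Using the first bound at $\alpha=(B/T)^{1/3}$ and the second at $\alpha=B/T$,

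$$\Gamma=\widetilde O\big(\min\{B^{2/3}T^{1/3},B\sqrt d\}\big).$$

Theorem 1 gives the upper bound.

For the lower bound, let $n$ be the largest power of two not exceeding $\min\{d/2,(T/B)^{2/3}\}$. We construct $\ell_1,\dots,\ell_n$ and $h_\sigma$ with $\ell_k(h_\sigma)=\sigma_k/\sqrt n$, setting unused coordinates to zero.

For the ball, take $\ell_k=\langle\mathbf e_k,\cdot\rangle$ and $h_\sigma=\sigma/\sqrt n$.

For the simplex, let $A$ be an $n\times n$ Hadamard matrix with rows $A_k$, and put $y=A^\top\sigma/n^{3/2}$. Then $Ay=\sigma/\sqrt n$ and $\|y\|_1\le\sqrt n\|y\|_2=1$. Take $\ell_k=\langle(A_k,-A_k),\cdot\rangle$ and $h_\sigma=([y]_+,[-y]_+)$. Split the remaining mass $1-\|y\|_1$ equally between coordinates $1$ and $n+1$, which changes no $\ell_k$.

In both cases $\mathrm{tdim}_\alpha\ge n$ for $\alpha=1/(2\sqrt n)$. Since $n^{3/2}\le T/B$, we have $\alpha BT\ge B^2n/2$. Lemma 5 gives $\mathrm{Val}_T(B)=\Omega(B\sqrt n)$. Together with $\mathrm{Val}_T(B)\ge\mathcal R_T$, this is the claimed bound.

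**(b)** In the definition of $\Gamma$, the first term is nonincreasing in $\alpha$ and the second is increasing. At $\alpha=(B/T)^{1/(p+1)}$ both have order $B^{(p+2)/(2p+2)}T^{p/(2p+2)}$. Apply Theorem 1.

**(c)** The $h_\sigma$ of a shattered tree are distinct, so $\mathrm{fat}_\alpha\le\log_2N$ for all $\alpha$. Hence $B\le\Gamma\le B\sqrt{\log_2N}$, and Theorem 1 applies. ∎
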